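\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf{p}}
\newcommand{\paths}{\mathcal{P}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\sloppy

\title{Greedy Queueing in Routing Games:\\
Polylogarithmic Price of Anarchy Given a Suitable Hop Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study store-and-forward routing games in which each player selects the path of one packet so as to minimize its expected delivery time. The network is arbitrary, edges have unit capacity, and all packets start together. The social cost is the expected time of the last delivery. The only tool of the network is the order in which each edge serves its queue. This order is decided locally, and an edge may never idle while a packet waits. If packets have fixed ranks, the price of anarchy can be $\Omega(\sqrt n)$, where $n$ bounds the numbers of players and edges. We give two randomized protocols whose games are far more efficient, in all pure and mixed Nash equilibria:
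\begin{itemize}
\item
{\em Ticket games}, where the protocol is given $n$ and a hop bound $h$. Every equilibrium has social cost $O((C^*+h)\log^{24}n)$, where $C^*$ is the least congestion of a routing with paths of length at most $h$. Thus the price of anarchy is polylogarithmic when $h$ is a constant-factor upper estimate of the optimal delivery time. No hop bound is needed if probes may be sent along the paths before time starts.
\item
{\em Express games}, where the protocol is given only $n$ and sends no probes. The price of anarchy is $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$.
\end{itemize}
\end{abstract}

\section{Introduction}
\label{section:intro}

To deliver a set of packets, a network needs a path for each packet and a schedule for each edge. If the paths have congestion $C$ and maximum length $D$, then the best schedule takes $\Theta(C+D)$ steps~\cite{LMR94}. Simple local protocols come within a logarithmic factor of this. The main difficulty is therefore to obtain paths for which both $C$ and $D$ are small.

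Busch and Kannan~\cite{BK08} asked whether selfish players find such paths. They give player $i$ the cost $\max(C_i,D_i)$ or $C_i+D_i$, where $C_i$ and $D_i$ are the congestion and length of its own path. These costs stand in for the delivery time, which a local protocol can keep at $\tilde O(C_i+D_i)$~\cite{BS99}. Their best bound on the {\em price of anarchy} ($PoA$)~\cite{KP99} is $O(\min(C^*,D^*)\log^2 n)$, for a bucketed version of the sum, where $C^*$ and $D^*$ refer to an optimal routing. They also give an instance with ratio $\Omega(\sqrt n)$.

Here we take the delivery time itself as the player cost. This cost depends on the protocol that runs the queues, and we ask whether some protocol makes selfish paths nearly optimal. We allow no tolls, and no artificial delays that would act as tolls. The protocol must be {\em greedy} (work-conserving): an edge with a nonempty queue always transmits. It must also be {\em local}: an edge learns only from the headers of packets that have reached it, and knows neither the graph nor the strategy sets.

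Throughout, edges have unit capacity, all packets start at time $0$, and a player controls only its path. The number $n$ bounds the numbers of players and edges, and $\OPT$ is the least time in which a coordinator can deliver all packets. We first observe that the $\Omega(\sqrt n)$ loss of~\cite{BK08} occurs in actual delivery time whenever packets keep a fixed rank. We then show that a better order of service avoids it.

\subsection{Ticket Games}

Our main result is a greedy local protocol with two parameters, $n$ and a hop bound $h$. Suppose that some routing has congestion $C^*$ and paths of length at most $h$. Then every Nash equilibrium, pure or mixed, has social cost
$$SC=O(C^*\log^{11}n+h\log^{24}n).$$
The players remain free to use paths longer than $h$. If $\OPT\le h=O(\OPT)$, then $PoA=O(\log^{24}n)$. One may also take for $h$ the maximum length $L$ of an available path. Then $L$ enters the social cost additively, whereas in the max games of~\cite{BK08} it multiplies the optimum. We have not optimized the exponents. Some dependence on $n$ is necessary: every greedy local protocol has games with $PoA=\Omega(\log n/\log\log n)$.

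The proof has to overcome three obstacles.

First, a greedy edge cannot make a packet pay for congestion. Once a group of packets has formed a line, it can occupy any number of further edges without waiting again. Our edges do keep prices, but a price only postpones a packet's {\em ticket}, which is a short interval in which it has top priority. Packets may run far ahead of their tickets. We therefore bound the prices by the true equilibrium costs, using only the fact that an edge passes one packet per step.

Second, the last packet of a queue waits twice as long as the average one. If a deviating player could be held until other packets finish, costs could double repeatedly along a chain of players. We spread each ticket uniformly over an interval, so that the guarantee for a deviating player matches the average in a queue up to a factor $1+O(1/\log^2 n)$.

Third, a deviation changes the timing of other packets, and the change can come back to block the deviating player. Such cascades do occur under FIFO~\cite{Ism17}. We compute the prices from a small random sample of packets that has strict priority. A player outside the sample cannot influence them.

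If sources may send probes along their paths before time starts, the same proof gives $PoA=O(\log^{18}n)$ with no hop bound.

\subsection{Express Games}

Our second protocol is greedy and local, knows only $n$, and uses no probes. It has an express lane for each time scale, and a sparse sample of packets controls admission to each lane. In every game,
$$PoA=2^{O(\sqrt{\log n\log\log n})}.$$
Hence a single protocol has subpolynomial price of anarchy in all networks of a given size. We do not know whether a polylogarithmic bound is possible in this strictest setting.

\subsection{Related Work}

The games of~\cite{BK08} extend the bottleneck games of~\cite{BM09} and were developed further in~\cite{BKV12}. Kannan and Busch~\cite{KB10} obtain price of anarchy $O(\log L\log|E|)$ for the social cost $C$ by prescribing the player cost $\sum_{e\in p_i}2^{C_e}$. In all these games the costs are static functions of the paths, and no schedule is run.

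A queueing protocol is a coordination mechanism in the sense of~\cite{CKN04}. Logarithmic bounds for the makespan are known when each job uses one machine~\cite{AJM08,Car09}. Packet routing games with FIFO or priority lists are studied in~\cite{HPSTV18,HMRT11,Ism17,WHK14}. For FIFO on linear multigraphs with one source and one sink, uniformly fastest route equilibria have makespan at most twice the optimum~\cite{SSS25}. For total sojourn time, there is a polylogarithmic bound on single-source trees~\cite{BKM14}, and a bound polynomial in the path length on general graphs~\cite{KM15}. To our knowledge, no subpolynomial bound for the makespan in general networks was known for any greedy local protocol.

Hop-constrained oblivious routing~\cite{GHZ21} also takes a hop bound and approximates $C+D$ within a polylogarithmic factor. It prescribes the paths, and it needs an undirected graph that is known in advance. In directed graphs oblivious routing can lose a polynomial factor~\cite{ACFKR03}. Our results allow directed graphs and arbitrary strategy sets.

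Several of our tools are borrowed. Random delays and frames come from~\cite{AFHLZ00,LMR94}. Our relation between prices and rates is that of $\alpha$-fair congestion control~\cite{MW00}; selfish path choice under fluid rate control is studied in~\cite{KMT07}. Exponential prices and high-power potentials come from~\cite{AAFPW97,AAP93,Car09}. Setting prices from a random sample is standard in auctions and online allocation~\cite{DH09,GHW01}. Our use of a high-priority sample to constrain the remaining packets resembles the analysis of random greedy algorithms~\cite{BFS12}. The two lower bound instances are from~\cite{BK08} and from selfish scheduling on restricted links~\cite{GLMM04}.

\subsection*{Outline of Paper}
Section~\ref{section:definitions} gives the model and two basic lemmas. Section~\ref{section:rank} contains the lower bound for fixed ranks. Ticket games are analyzed in Section~\ref{section:ticket} and express games in Section~\ref{section:express}. Section~\ref{section:conclusions} lists open problems. The appendix proves the concentration bound that we use.

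\section{Definitions}
\label{section:definitions}

A {\em routing game} has players $1,\dots,N$ and a graph $G=(V,E)$, which may be directed and may have parallel edges. Player $i$ has a nonempty set $\paths_i$ of paths from its source to its destination. A path $p$ has $|p|\ge1$ edges and repeats none. A {\em routing} $\p=[p_1,\dots,p_N]$ selects $p_i\in\paths_i$ for each $i$. Its {\em congestion} is the largest number of its paths that share an edge. We assume $N,|E|\le n$, where $n$ is a power of two that exceeds a sufficiently large absolute constant. We write $\lg$ for $\log_2$.

Each player has one packet, which is at its source at time $0$. In each of the steps $1,2,\dots$, an edge moves at most one packet from its queue to the next queue on that packet's path. Queues are unbounded. The {\em delivery time} $T_i$ is the step in which packet $i$ crosses its last edge.

In a {\em local protocol}, each packet has a header, which is initialized from the length of its path and from independent random numbers. An edge selects a packet using only the step number, its own memory, and the headers in its queue. It may update its memory and the header of the packet that it sends. All edges run the same program, and they see no identities of players. The protocol is {\em greedy} if every edge with a nonempty queue sends a packet. A packet then waits for at most $N-1$ others at each edge, so always
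\begin{equation}
\label{eqn:trivial}
T_i\le n^2 .
\end{equation}

The players choose their paths independently, according to distributions $\pi=(\pi_1,\dots,\pi_N)$, before the protocol draws its random numbers. The {\em player cost} is $\E[T_i]$ and the {\em social cost} is $SC(\pi)=\E[\max_iT_i]$. The profile $\pi$ is a {\em Nash equilibrium} if no player can lower its cost by switching to some path in its strategy set. The game is finite, so an equilibrium exists.

Let $\OPT$ be the least value of $\max_iT_i$ over all routings and all centralized schedules. A routing that attains it has congestion and path lengths at most $\OPT$. The {\em price of anarchy} is $PoA=\sup_\pi SC(\pi)/\OPT$, taken over all Nash equilibria.

For an equilibrium $\pi$ we write
$$b_j=2\,\E[T_j],\qquad A=\max_jb_j,\qquad w_{j,e}=\Pr[e\in p_j].$$
Every path in the support of $\pi_j$ gives player $j$ the cost $b_j/2$. In particular, such a path has length at most $A/2$, and $A\ge2$.

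\begin{lemma}
\label{lemma:load}
In a Nash equilibrium, for every edge $e$ and every set $J$ of players,
$$\Big(\sum_{j\in J}w_{j,e}\Big)^2\le\sum_{j\in J}w_{j,e}\,b_j .$$
Hence $\sum_{j\in J}w_{j,e}\le\max_{j\in J}b_j$, and every edge has expected congestion at most $A$.
\end{lemma}

\begin{proof}
If $m$ players of $J$ use $e$, they cross it in distinct steps. Their delivery times therefore sum to at least $m^2/2$. Take expectations and use $\E[m^2]\ge\E[m]^2$.
\end{proof}

We also need a standard form of the Chernoff bound, which is proved in the appendix.

\begin{lemma}
\label{lemma:chernoff}
Let $X_1,\dots,X_k\in[0,1]$ be adapted to a filtration. Let $X=\sum_jX_j$, and let $\mu$ be the sum of the conditional expectations of the $X_j$ given the past. For fixed $y\ge0$ and $d>0$, each of the events
$$\{\mu\le y,\ X\ge y+d\},\qquad\{\mu\ge y,\ X\le y-d\}$$
has probability at most $\exp(-d^2/(4\max(y,d)))$.
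\end{lemma}

\section{Rank Games}
\label{section:rank}

In a {\em rank game}, each packet draws a rank at its source, and every edge serves the smallest rank first. The rank has a continuous distribution that may depend on the path length. This covers uniformly random priorities, as well as priority to shorter paths or shorter length buckets with random ties.

\begin{theorem}
\label{theorem:rank}
For every choice of rank distributions and every integer $a\ge2$, there is a rank game with $a^2$ players, $a^2$ edges and $PoA\ge a/2$.
\end{theorem}

\begin{proof}
We use the instance of~\cite{BK08}. Take a path $p$ with edges $e_1,\dots,e_a$. For each $k\le a$, add a path $q_k$ with the same endpoints and length, whose $k$th edge is $e_k$ and whose other edges are new. There are $a$ players with strategy set $\{p,q_k\}$. The paths $q_k$ are edge-disjoint, so $\OPT\le2a-1$.

Let all players choose $p$. The packet with the $m$th smallest rank crosses $e_k$ in step $m+k-1$. Suppose that it switches to $q_k$, which does not change the distribution of its rank. It is ready to cross $e_k$ in step $k$, but the $m-1$ packets of smaller rank occupy that edge in steps $k,\dots,m+k-2$. So it again crosses in step $m+k-1$ and gains nothing. The routing is thus a Nash equilibrium, and its social cost is $a^2+a-1$.
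\end{proof}

\section{Ticket Games}
\label{section:ticket}

A {\em ticket game} is a routing game whose queues are run by the following protocol. It is given $n$ and an integer $h\ge1$, and uses the parameters
\begin{gather*}
\delta=\frac1{4\lg n},\qquad \eps=\delta^2,\qquad \alpha=\frac1\eps,\qquad K=80\alpha^2\lg n,\qquad M=2\alpha\lg n,\\
R=M(1+\lg n),\qquad \beta=\frac{\eps^2}R,\qquad W=3KhR,\qquad \phi_0=\frac W{\beta\eps}.
\end{gather*}
Thus $K=O(\log^5n)$, $R=O(\log^4n)$ and $\phi_0=O(h\log^{19}n)$. In this section we always apply Lemma~\ref{lemma:chernoff} with $y\le2K$ and $d=\eps K$. Its bound is then at most $n^{-10}$.

\paragraph{Headers and prices.}
A path or packet is {\em short} if the path has length at most $h$. Independently of its path, each packet $j$ tries the {\em classes} $1,\dots,R$ in order, and joins each with probability $\beta$ until it has joined one. A packet that joins no class is {\em regular}. Each packet also draws a number $u_j$ and a {\em tie-breaker}, independently and uniformly from $(0,1)$. All ties below are resolved in favor of the smaller tie-breaker.

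Each edge $e$ has a {\em price} $x_e$, initially $1$. The header of packet $j$ holds a hop counter and a {\em stamp} $s_j$, initially $0$. When $j$ crosses $e$, the current price $x_e$ is added to $s_j$. While $j$ waits at $e$, its {\em span} with {\em floor} $\phi$ is
$$\max\big(\phi,\ (s_j+x_e)^{\eps}\big).$$
Informally, a packet with span $\tau$ claims a $1/\tau$ share of the edge.

\paragraph{Warm-up.}
The first $W$ steps form $R$ {\em rounds} of $3Kh$ steps each. The rounds are grouped into $1+\lg n$ {\em stages} of $M$ rounds each. The stages use the floors $n\phi_0,\ n\phi_0/2,\ \dots,\ \phi_0$, in this order. In round $r$, a short packet $j$ of class $r$ is a {\em scout} at its current edge if its span $\tau$ there satisfies
$$\beta u_j\tau\le K .$$
An edge serves scouts first. Next it serves short packets that have a class, smallest class first, and then all other packets. At the end of a round, an edge doubles its price if more than $(1-7\eps)K$ packets crossed it as scouts in that round. Prices change at no other time.

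\paragraph{Main phase.}
The remaining steps form {\em frames} $1,2,\dots$ of $K$ steps each. Suppose that a regular short packet $j$ waits at the $l$th edge of its path, and has span $\tau$ there with floor $\phi_0$. Then it holds a {\em ticket} for frame
$$\lceil u_j\tau/K\rceil+l .$$
In addition, for each power of two $S$ with $|p_j|\le S\le n^2$, every packet $j$ draws at its source a uniform delay $d_{j,S}\in\{1,\dots,S\}$. At its $l$th edge it holds a {\em backup} for frame $2S+d_{j,S}+l$. This frame lies in $(2S,4S]$. An edge first serves packets with a ticket for the current frame, then packets with a backup for the current frame, and then all other packets.

\medskip
The protocol is greedy and local. No packet is ever made to wait for its round or its frame when the edge is free.

\subsection{Delivery Times in Ticket Games}

Here $\pi$ is an arbitrary profile. Prices are constant in the main phase. Hence, if packet $j$ has yet to cross $e\in p_j$ when the warm-up ends, the span that it will have at $e$ is already determined. We denote it by $\tau_j(e)$. We first show that the claimed shares fit on every edge.

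\begin{lemma}
\label{lemma:feasible}
With probability at least $1-n^{-8}$, every edge $e$ satisfies $\sum_j1/\tau_j(e)\le1-3\eps$. The sum is over the regular short packets that have yet to cross $e$ when the warm-up ends.
\end{lemma}

\begin{proof}
We fix the tie-breakers throughout.

{\em Timetables.}
A {\em timetable} for a path $p$ is a strictly increasing sequence $\theta=(\theta_f)_{f\in p}$ of crossing steps. For a finite set $B$ of (edge, step) pairs, let $\theta^B(p)$ be the timetable that crosses each edge as early as possible without using a pair of $B$. By induction along $p$, every timetable that avoids $B$ is at least $\theta^B(p)$ in each coordinate. In particular, $\theta^B(p)$ is nondecreasing in $B$.

Let $x_f(t)$ be the price of $f$ during step $t$, and let $t_r$ be the first step of round $r$. For $e\in p$ define
$$\sigma_r(\theta,e)=x_e(t_r)+\sum_{f\text{ before }e\text{ on }p}x_f(\min(\theta_f,t_r)).$$
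If a packet with timetable $\theta$ waits at $e$ during round $r$, this is its value of $s_j+x_e$. Prices never fall, so $\sigma_r(\theta,e)$ is nondecreasing in $r$ and in $\theta$.

Let $B_r$ be the set of pairs used before step $t_r$ by short packets of classes $1,\dots,r$. Define
$$\rho_r(e,\phi)=\sum_{j\text{ in none of the classes }1,\dots,r}\ \ \sum_{\text{short }p\ni e}\frac{\pi_j(p)}{\max\big(\phi,\ \sigma_r(\theta^{B_r}(p),e)^\eps\big)} .$$
Since $B_{r-1}\subseteq B_r$, this quantity is nonincreasing in $r$. Also $\rho_r(e,\phi)\le2\rho_r(e,2\phi)$.

{\em One round.}
Fix an edge $e$ and a round $r$ with floor $\phi$. A short packet $j$ of class $r$ with actual timetable $\theta$ {\em qualifies} at $e$ if $e\in p_j$ and $\beta u_j\max(\phi,\sigma_r(\theta,e)^\eps)\le K$. Let $X$ be the number of packets that qualify at $e$.

Reveal the members of the classes below $r$, with their paths and numbers $u_j$. This determines all prices up to step $t_r$. Then go through the other players in tie-breaker order. For each, reveal whether it joins class $r$, and if so its path and its $u_j$.

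Before step $t_r$, the short packets revealed so far have strict priority over all others. So when the turn of $j$ comes, the set $B$ of pairs that they use before $t_r$ is known. If $j$ joins class $r$ with a short path $p$, then it is next in priority, and it follows $\theta^B(p)$ in all steps before $t_r$. Since $K\le\beta\phi_0$, its conditional probability of qualifying at $e$ is exactly
$$K\sum_{\text{short }p\ni e}\frac{\pi_j(p)}{\max\big(\phi,\ \sigma_r(\theta^B(p),e)^\eps\big)} .$$
Let $\mu$ be the sum of these probabilities. We have $B\subseteq B_r$, and $B_{r-1}\subseteq B$ if $r>1$. Therefore
\begin{equation}
\label{eqn:sandwich}
K\rho_r(e,\phi)\le\mu\le Kn/\phi,\qquad\text{and}\qquad\mu\le K\rho_{r-1}(e,\phi)\ \text{ if }r>1 .
\end{equation}
By Lemma~\ref{lemma:chernoff}, each of the following statements fails with probability at most $n^{-10}$:
\begin{enumerate}
\item[(i)] If $\mu\le2K$, then $X\le3K$.
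\item[(ii)] If $X\le(1-5\eps)K$, then $\mu\le(1-4\eps)K$.
\item[(iii)] At most $2\eps K$ of the packets that qualify at $e$ cross $e$ before step $t_r$.
\end{enumerate}
For (iii), note that at most $W$ packets of class $r$ cross $e$ before $t_r$. Which ones do so does not depend on the numbers $u_j$ of class $r$. Each of them qualifies only if $u_j\le K/(\beta\phi_0)=\eps K/W$. Assume from now on that (i)--(iii) hold for all $r$ and $e$.

{\em One stage.}
We show by induction on the stages that $\rho_r(e,\phi)\le1-4\eps$ for all $e$, where $r$ is the last round of the stage and $\phi$ is its floor.

In every round of the stage we have $\mu\le2K$ at every edge, by (\ref{eqn:sandwich}). In the first stage this is because $\phi\ge n$. In later stages it follows from the induction hypothesis and $\rho_{r-1}(e,\phi)\le2\rho_{r-1}(e,2\phi)$. By (i), each edge sees at most $3K$ scouts in the round.

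Suppose that a packet qualifies at $e$ and has not crossed $e$ when the round begins. Spans do not decrease along the rest of its path, so it is a scout at every remaining edge up to and including $e$. It spends at most $3K$ steps at each of them. Hence it crosses $e$ as a scout within the round.

If $e$ keeps its price at the end of some round $r$ of the stage, then (iii) gives $X\le(1-7\eps)K+2\eps K$. By (ii) and (\ref{eqn:sandwich}), $\rho_r(e,\phi)\le1-4\eps$, and this persists to the end of the stage. Otherwise $e$ doubles its price after every round of the stage. In the last round $x_e^\eps\ge2^{(M-1)\eps}\ge n^2/2$, and so $\rho_r(e,\phi)\le2/n$. This completes the induction. In particular, $\rho_R(e,\phi_0)\le1-4\eps$.

{\em The regular packets.}
Given the members of all classes, with their paths and numbers $u_j$, the paths of the regular packets are independent with distributions $\pi_j$. For a regular packet $j$ let
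$$X_j=\frac K{\max\big(\phi_0,\ \sigma_R(\theta^{B_R}(p_j),e)^\eps\big)}$$
if $p_j$ is short and contains $e$, and let $X_j=0$ otherwise. These variables lie in $[0,1]$ and have total mean $K\rho_R(e,\phi_0)$. So their sum is at most $(1-3\eps)K$, except with probability $n^{-10}$. The actual timetable of a regular packet avoids $B_R$. Therefore $K/\tau_j(e)\le X_j$ for every packet in the sum of the lemma.

The total failure probability is at most $(3R+1)n\cdot n^{-10}\le n^{-8}$.
\end{proof}

\begin{lemma}
\label{lemma:delivery}
Suppose that every edge has expected congestion at most $Z$, and let $x_e$ denote the final prices. With probability at least $1-n^{-6}$, both of the following hold:
\begin{enumerate}
\item[(a)] Every regular short packet $j$ has
$T_j\le W+2K|p_j|+u_j\max\big(\phi_0,(\sum_{e\in p_j}x_e)^\eps\big)$.
\item[(b)] Every packet $j$ has $T_j\le W+8K|p_j|+8Z/\eps$.
\end{enumerate}
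\end{lemma}

\begin{proof}
By (\ref{eqn:trivial}), only the first $n^2$ frames matter. Fix one of them and an edge $e$.

The warm-up does not read the numbers $u_j$ of regular packets. Given the paths and the warm-up, these packets therefore have a ticket for this frame at $e$ independently, with probabilities at most $K/\tau_j(e)$. If the conclusion of Lemma~\ref{lemma:feasible} holds, there are at most $(1-2\eps)K$ such tickets, except with probability $n^{-10}$.

If the frame lies in $(2S,4S]$ for a power of two $S\ge Z/(\eps K)$, then the expected number of backups for it at $e$ is at most $Z/S\le\eps K$. Backups of different packets are independent. So there are at most $2\eps K$ of them, except with probability $n^{-10}$.

All these bounds hold together with probability at least $1-n^{-8}-2n^{-7}\ge1-n^{-6}$. Assume that they do.

The ticket frames of a packet strictly increase along its path. If it waits at an edge when its ticket frame begins, then it crosses during that frame. By induction, it crosses each edge by the end of its ticket frame there. Its last span is at most $\max(\phi_0,(\sum_{e\in p_j}x_e)^\eps)$, which gives (a).

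For (b), let $S$ be the least power of two with $S\ge\max(|p_j|,Z/(\eps K))$. If $S>n^2$, use (\ref{eqn:trivial}). Otherwise, in each frame of $(2S,4S]$, an edge has at most $K$ tickets and backups in total. The same induction gives $T_j\le W+4KS$.
\end{proof}

\subsection{Price of Anarchy in Ticket Games}

Now let $\pi$ be a Nash equilibrium. Define
$$\hat b_j=\max\big(b_j,(1-\delta)A\big),\qquad\Phi=\sum_j\hat b_j^{\,\alpha}.$$
Note that $\Phi\ge A^\alpha$. We will bound the prices in terms of $\Phi$, and then $\Phi$ in terms of the prices. The first step shows that the equilibrium costs themselves would be almost feasible as spans. The values $\hat b_j$ vary by a fraction $\delta$, but the error is only $\delta^2$.

\begin{lemma}
\label{lemma:rates}
For every edge $e$, $\sum_jw_{j,e}/\hat b_j\le1+\eps$.
\end{lemma}

\begin{proof}
For $t\in[1-\delta,1]$ we have $t+1/t=2+(1-t)^2/t\le2+2\eps$. Hence
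$$\Big(\sum_jw_{j,e}\hat b_j\Big)\Big(\sum_j\frac{w_{j,e}}{\hat b_j}\Big)
=\frac12\sum_{j,k}w_{j,e}w_{k,e}\Big(\frac{\hat b_j}{\hat b_k}+\frac{\hat b_k}{\hat b_j}\Big)
\le(1+\eps)\Big(\sum_jw_{j,e}\Big)^2 .$$
By Lemma~\ref{lemma:load}, the first factor on the left is at least $(\sum_jw_{j,e})^2$.
\end{proof}

\begin{lemma}
\label{lemma:budget}
There is an event $\good$ of probability at least $1-n^{-8}$, determined by the packets that have a class, with the following property. If $x_e$ is the final price of $e$ and $\bar x_e=\E[\one_\good\,x_e]$, then
$$\sum_e\bar x_e\le2n(A/2)^\alpha+O\Big(\frac R{\eps A}\Big)\Phi .$$
\end{lemma}

\begin{proof}
Let $q_j=(1+12\eps)\hat b_j$. By Lemma~\ref{lemma:rates}, $\sum_jw_{j,e}/q_j\le1-9\eps$. For a class $r$ and an edge $e$, count the packets $j$ of class $r$ with $e\in p_j$ and $\beta u_jq_j\le K$. This count is a sum of independent indicators, with mean at most $(1-9\eps)K$. Let $\good$ be the event that all $R|E|$ counts are at most $(1-8\eps)K$. Lemma~\ref{lemma:chernoff} gives $\Pr[\good]\ge1-n^{-8}$.

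Assume $\good$. Call a doubling {\em large} if it starts from a price of at least $(A/2)^\alpha$. The initial price and the other doublings contribute at most $2(A/2)^\alpha$ per edge.

Suppose that $e$ makes a large doubling after round $r$, and write $x'_e$ for its price during that round. More than $(1-7\eps)K$ scouts crossed $e$ in the round. So more than $\eps K$ of them have $\beta u_jq_j>K$. Call these the {\em witnesses} of $e$. The span $\tau$ of a witness $j$ at $e$ satisfies $\beta u_j\tau\le K$ and $\tau\ge(x'_e)^\eps\ge A/2$. This has two consequences. First, $u_j\le2K/(\beta A)$. Second, $\tau<q_j$, so the stamp of $j$ just after it crosses $e$ is less than $q_j^\alpha$.

Stamps accumulate prices. Therefore the prices $x'_e$ of all the edges of which $j$ is a witness sum to less than $q_j^\alpha$. Divide each increase $x'_e$ equally among the witnesses of $e$. The large doublings after round $r$ then add at most
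$$\frac1{\eps K}\sum_{j\text{ of class }r,\ u_j\le2K/(\beta A)}q_j^\alpha$$
to the total price. Each player appears in this sum with probability at most $2K/A$, and $q_j^\alpha\le\exp(12)\,\hat b_j^{\,\alpha}$. So the expectation of this expression is at most $2\exp(12)\Phi/(\eps A)$. Summing over the $R$ rounds gives the lemma.
\end{proof}

\begin{theorem}[Price of anarchy in ticket games]
\label{theorem:ticket}
Consider a ticket game with hop bound $h$. Let $\p^*$ be any routing with congestion $C^*$ and maximum path length $D^*\le h$. Every Nash equilibrium $\pi$ satisfies
$$\max_i\E[T_i]=O(C^*\log^6n+h\log^{19}n),\qquad SC(\pi)=O(C^*\log^{11}n+h\log^{24}n).$$
In particular, if $\OPT\le h=O(\OPT)$, then $PoA=O(\log^{24}n)$.
\end{theorem}

\begin{proof}
We prove that
\begin{equation}
\label{eqn:A}
A=O\Big(\phi_0+\frac{W+KD^*+RC^*}\eps\Big).
\end{equation}
We may assume that $A\ge2\phi_0$ and $\eps A\ge W+8KD^*$, since otherwise (\ref{eqn:A}) holds.

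Let player $i$ switch to its path $p_i^*$ in $\p^*$, which is short. By Lemma~\ref{lemma:load}, every edge then has expected congestion at most $A+1\le2A$. We apply Lemma~\ref{lemma:delivery} to the new profile. Except with probability $n^{-6}$, the new delivery time of $i$ is at most
$$\eps A+u_i\max\Big(\phi_0,\Big(\sum_{e\in p_i^*}x_e\Big)^\eps\Big)\quad\text{if $i$ is regular},\qquad
\eps A+16A/\eps\quad\text{otherwise}.$$
The second case has probability at most $R\beta=\eps^2$.

Couple the new profile with $\pi$, using the same paths for the other players and the same classes, tie-breakers and numbers $u_j$. If $i$ is regular, then the final prices and the event $\good$ are the same in both runs, and they do not depend on $u_i$. By (\ref{eqn:trivial}), the runs in which Lemma~\ref{lemma:delivery} fails, or in which $i$ is regular and $\good$ fails, contribute at most $2n^{-4}\le\eps A$ to the expected time. The switch does not help player $i$, so
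$$\frac{b_i}2\le18\eps A+\frac12\,\E\Big[\Big(\phi_0^\alpha+\one_\good\sum_{e\in p_i^*}x_e\Big)^\eps\Big]
\le18\eps A+\frac12\Big(\phi_0^\alpha+\sum_{e\in p_i^*}\bar x_e\Big)^\eps .$$
Here the expectation is taken under $\pi$, and the last step is Jensen's inequality.

If $b_i\ge(1-\delta)A$, then $36\eps A\le40\eps b_i$. Since $(1-40\eps)^{-\alpha}$ is at most an absolute constant $c$, such a player has
$$\hat b_i^{\,\alpha}\le c\Big(\phi_0^\alpha+\sum_{e\in p_i^*}\bar x_e\Big).$$
Every other player has $\hat b_i^{\,\alpha}=(1-\delta)^\alpha A^\alpha\le\exp(-1/\delta)A^\alpha\le n^{-4}A^\alpha$. We sum over all players. Each edge lies on at most $C^*\le n$ of the paths $p_i^*$, so Lemma~\ref{lemma:budget} and $\phi_0\le A/2$ give
$$\Phi\le\big(n^{-3}+3cn^22^{-\alpha}\big)A^\alpha+O\Big(\frac{RC^*}{\eps A}\Big)\Phi .$$
The first term is at most $A^\alpha/2\le\Phi/2$. Hence $A=O(RC^*/\eps)$. This proves (\ref{eqn:A}), and with it the bound on $\max_i\E[T_i]=A/2$.

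Finally, apply Lemma~\ref{lemma:delivery}(b) to $\pi$ itself, with $Z=A$ and $|p_j|\le A/2$. Together with (\ref{eqn:trivial}), it gives
\begin{equation}
\label{eqn:SC}
SC(\pi)\le W+4KA+8A/\eps+1=O(W+KA).
\end{equation}
For the last claim, take for $\p^*$ a routing that attains $\OPT$.
\end{proof}

No greedy local protocol has constant price of anarchy, even if it is told $\OPT$. To see this, we use the standard instance for restricted links~\cite{GLMM04}. For $k=0,\dots,m$ take $m!/k!$ edges of {\em type} $k$, and assign $k$ players to each of them. For $k\ge1$, there are as many players on edges of type $k$ as there are edges of type $k-1$. Give each of these players its own edge of type $k-1$ as an alternative. Each choice is a path of three edges: a private edge, the chosen edge, and another private edge.

When $k$ packets choose the same edge, they reach it together with identically distributed, independent headers. By symmetry each has cost $3+(k-1)/2$. So no player gains by taking its alternative, and the assignment is a Nash equilibrium with social cost $m+2$. The alternatives give $\OPT=3$. Since $n=O(m!)$, we obtain $PoA=\Omega(\log n/\log\log n)$.

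\subsection{Ticket Games with Probes}

The hop bound serves only to limit the duration of the warm-up. It can be dropped if the paths are set up in advance, which is more than a local protocol is allowed to do.

In a {\em ticket game with probes}, the $R$ rounds take place before step $1$ and are not counted in the delivery times. All packets stay at their sources during these rounds. In round $r$, the source of each packet $j$ of class $r$ sends a {\em probe} along $p_j$. The probe carries $u_j$ and a stamp, and is discarded at the first edge where it fails the scout condition. An edge doubles its price if more than $(1-7\eps)K$ probes cross it in the round. All packets count as short, and we set $W=0$ and $\phi_0=K/\beta$. The main phase is unchanged.

\begin{theorem}
\label{theorem:probes}
Every ticket game with probes has $PoA=O(\log^{18}n)$.
\end{theorem}

\begin{proof}
In the proof of Lemma~\ref{lemma:feasible}, replace $\sigma_r(\theta,e)$ by the sum of the round-$r$ prices on the path up to and including $e$. A packet then qualifies at $e$ exactly when its probe crosses $e$. Timetables and statement (iii) are no longer needed, and the rest of that proof is unchanged. The later proofs apply as written, with probes in place of scouts. Since $\phi_0=O(\log^{13}n)$, (\ref{eqn:A}) gives $A=O(\OPT\cdot\log^{13}n)$. The theorem follows from (\ref{eqn:SC}).
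\end{proof}

\section{Express Games}
\label{section:express}

An {\em express game} is a routing game whose queues are run by the following protocol, which is given only $n$. Let
$$\Lambda=5\lg^2n+1,\qquad Q=26\Lambda^2\lg n,\qquad F=6Q\lg n .$$
The {\em scales} are $S=1,2,4,\dots,n^2$. Each packet $j$ draws a {\em rank} $v_j$ from the exponential distribution with mean $1$. It is an {\em $S$-scout} if $Q/S<v_j\le2Q/S$.

For each scale $S$, every packet carries an {\em $S$-stamp}, initially $0$. While packet $j$ waits at edge $e$, we define the following.
\begin{itemize}
\item
Consider the $S$-scouts of rank below $v_j$ that have already crossed $e$ while $S$-green. The {\em $S$-level} of $j$ is $0$ if there are none. Otherwise it is one more than the largest $S$-level that any of them had when crossing $e$.
\item
If the $S$-level of $j$ is $\ell$, then its {\em $S$-price} is $n^{-5}(1+1/\lg n)^\ell$. The current $S$-price is added to the $S$-stamp when $j$ crosses $e$.
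\item
Packet $j$ is {\em $S$-green} if its $S$-stamp plus its $S$-price is at most $1$.
\end{itemize}
A packet that stops being $S$-green never becomes $S$-green again. An $S$-green packet has $S$-level less than $\Lambda$. An $S$-scout is {\em active} while it is $S$-green.

Time is divided into frames of $F$ steps. For each scale $S\ge|p_j|$, packet $j$ draws a uniform delay $d_{j,S}\in\{1,\dots,S\}$. It is {\em due} at its $l$th edge in frame $2S+d_{j,S}+l$. During the frames in $(2S,4S]$, packet $j$ is {\em express} if it is $S$-green and $v_j>2Q/S$.

An edge serves active scouts first. Next it serves express packets that are due there in the current frame, then other packets that are due, and then all remaining packets. Within each group the smallest rank goes first. The protocol is greedy and local. The movement of an active scout depends only on its own path and on active scouts of smaller rank.

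\subsection{Delivery Times in Express Games}

Let $\pi$ be an arbitrary profile, and fix a scale $S$ and an edge $e$. We reveal the players in increasing order of rank, together with their paths. View the rank $v$ as a continuous time. Each unrevealed player $j$ is then revealed with path $p$ at rate $\pi_j(p)$.

At time $v\in[Q/S,2Q/S]$, let $B$ be the set of (edge, step) pairs used by the revealed scouts, of all scales, while they are active. The {\em ghost} of a path $p$ follows the timetable $\theta^B(p)$ from the proof of Lemma~\ref{lemma:feasible}. It collects the $S$-prices that result from the revealed $S$-scouts. A {\em candidate} is a pair $(j,p)$ such that $j$ is unrevealed, $e\in p$, and the ghost of $p$ is $S$-green when it crosses $e$. Its {\em weight} is $\pi_j(p)$, and its {\em level} is the $S$-level of the ghost at that moment. Let $m(v)$ be the total weight of the candidates.

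As $v$ grows, ghosts only get later and see more scouts. So levels never fall, no new candidates appear, and $m$ is nonincreasing. A newly revealed scout follows the ghost of its path for as long as it is active. Hence it crosses $e$ while active exactly if it was a candidate.

\begin{lemma}
\label{lemma:ghosts}
With probability at least $1-2n^{-10}$, we have $m(2Q/S)\le S$, and at most $2Q$ of the $S$-scouts cross $e$ while active.
\end{lemma}

\begin{proof}
Let $m_\ell$ be the weight of the candidates of level $\ell$, and let $\Psi=\sum_{\ell<\Lambda}(\Lambda-\ell)m_\ell$. Then $m\le\Psi\le\Lambda m\le n^2$, and no candidate's contribution to $\Psi$ ever increases.

Suppose that a candidate of level $\ell$ is revealed, and that its ghost crosses $e$ in step $t$. Consider any candidate of level $\ell$ whose ghost crossed $e$ in step $t$ or later. That ghost now crosses after step $t$, so the candidate disappears or its level rises. Thus $\Psi$ drops by at least the total weight of these candidates. Of any two candidates, one crosses no earlier than the other. So the expected rate of decrease of $\Psi$ is at least
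$$\frac12\sum_{\ell<\Lambda}m_\ell^2\ \ge\ \frac{m^2}{2\Lambda}\ \ge\ \gamma m\Psi,\qquad\text{where }\gamma=\frac1{2\Lambda^2}.$$

Let $I(v)=\int_{Q/S}^vm$. Then $\Psi\exp(\gamma I)$ is a nonnegative supermartingale. By the maximal inequality, it stays at most $n^{12}$, except with probability $n^{-10}$. In that case the derivative $\gamma m\exp(\gamma I)$ of $\exp(\gamma I)$ is at most $\gamma n^{12}$. The interval has length $Q/S\le n$, so $\exp(\gamma I)\le n^{13}$ at its end. This gives $I(2Q/S)\le Q$. As $m$ is nonincreasing, $m(2Q/S)\le S$.

The number $Y$ of candidates revealed so far grows at rate $m$, so $2^Y\exp(-I)$ is a martingale with mean $1$. At the end of the interval, $\Pr[Y\ge2Q,\ I\le Q]\le4^{-Q}\exp(Q)\le n^{-10}$.
\end{proof}

Let $x_e(S)$ be the final $S$-price at $e$ for packets of rank above $2Q/S$. It is determined by the players of rank at most $2Q/S$.

\begin{lemma}
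\label{lemma:express-delivery}
With probability at least $1-n^{-6}$, the following holds for every packet $j$ and every scale $S\ge|p_j|$. We have $T_j\le4FS$ if either
\begin{enumerate}
\item[(a)] $v_j>2Q/S$ and $\sum_{e\in p_j}x_e(S)\le1$, or
\item[(b)] every edge has expected congestion at most $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Except with probability $n^{-8}$, the conclusion of Lemma~\ref{lemma:ghosts} holds for all scales and edges. Then each edge is crossed by at most $2Q(2\lg n+1)\le F-40\lg n$ active scouts.

Fix an edge $e$ and a frame in $(2S,4S]$ among the first $n^2$ frames. A packet $j$ with $v_j>2Q/S$ avoids the set $B$ of time $2Q/S$, so it is never ahead of its ghost. If it crosses $e$ while $S$-green, then $(j,p_j)$ is therefore a candidate at time $2Q/S$. Given the revealed players, the remaining paths and delays are independent. The expected number of packets that are candidates and are due at $e$ in this frame is at most $m(2Q/S)/S\le1$. By Lemma~\ref{lemma:chernoff} with $y=1$ and $d=40\lg n$, there are at most $40\lg n$ of them, except with probability $n^{-10}$. Under (b), the same bound holds for all packets that are due at $e$ in this frame. The total failure probability is at most $n^{-8}+2n^{-7}\le n^{-6}$.

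Under (a), packet $j$ is always $S$-green. So in both cases, if $j$ waits at an edge at the start of the frame of $(2S,4S]$ in which it is due there, it crosses during that frame. Induction along $p_j$ completes the proof.
\end{proof}

\subsection{Price of Anarchy in Express Games}

Let $\pi$ be a Nash equilibrium, and let $\nu(y)$ be the number of players with $b_j>y$.

\begin{lemma}
\label{lemma:decay}
There is an absolute constant $c\ge1$ such that, for all $y\ge\OPT\cdot\lg n$,
$$\nu(176FQy)\le c\cdot\frac{\OPT\cdot\lg n}y\cdot\nu(y).$$
\end{lemma}

\begin{proof}
We may assume that $\nu(y)\ge1$. We first bound the prices of a scale $S$. Call player $j$ {\em slow} if $b_j>S/Q$, and {\em fast} otherwise. By Lemma~\ref{lemma:load}, the expected number of fast players on an edge is at most $S/Q$. A player is an $S$-scout with probability at most $Q/S$. Let $\good_S$ be the event that each edge lies on the paths of at most $40\lg n$ fast $S$-scouts. By Lemma~\ref{lemma:chernoff}, $\Pr[\good_S]\ge1-n^{-9}$.

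Assume $\good_S$, and let $\ell$ be the level that corresponds to $x_e(S)$. Each of the levels $0,\dots,\ell-1$ was held by some active $S$-scout when it crossed $e$. If $\ell\le40\lg n$, then $x_e(S)=O(n^{-5})$. Otherwise one of the top $40\lg n+1$ of these levels was held by a slow scout, which added at least $\exp(-41)\,x_e(S)$ to its $S$-stamp. A scout adds at most $1$ in total while it is active. With $\bar x_e(S)=\E[\one_{\good_S}x_e(S)]$, we obtain
\begin{equation}
\label{eqn:express-budget}
\sum_e\bar x_e(S)=O\Big(n^{-4}+\frac QS\,\nu(S/Q)\Big).
\end{equation}

Let $\p^*$ be a routing that attains $\OPT$. Let $S_0$ be the power of two in $[Qy,2Qy)$, and let $S\ge S_0$ be a scale. Suppose that player $i$ switches to $p_i^*$, whose length is at most $S_0$, and let $T'_i$ be its new delivery time. If $v_i>2Q/S$, the switch affects neither the prices $x_e(S)$ nor the event $\good_S$. By Lemma~\ref{lemma:express-delivery}(a) and Markov's inequality,
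$$\Pr[T'_i>4FS]\le\frac{2Q}S+2n^{-6}+\sum_{e\in p_i^*}\bar x_e(S)\le\frac{3Q}S+\sum_{e\in p_i^*}\bar x_e(S).$$
By (\ref{eqn:trivial}), $\E[T'_i]\le4FS_0+\sum_{S\ge S_0}4FS\Pr[T'_i>4FS]$, where the sum is over scales. There are at most $3\lg n$ scales, and $S_0\ge Q\lg n$. Since $b_i\le2\,\E[T'_i]$,
$$b_i\le80FS_0+8F\sum_{S\ge S_0}S\sum_{e\in p_i^*}\bar x_e(S).$$
So the double sum exceeds $S_0$ for every player with $b_i>88FS_0$. Each edge lies on at most $\OPT$ of the paths $p_i^*$, and $\nu(S/Q)\le\nu(y)$ for $S\ge S_0$. Summing over the players and using (\ref{eqn:express-budget}),
$$S_0\cdot\nu(88FS_0)\le\OPT\sum_{S\ge S_0}S\sum_e\bar x_e(S)=O\big(\OPT\cdot Q\lg n\cdot\nu(y)\big).$$
The lemma follows from $Qy\le S_0<2Qy$.
\end{proof}

\begin{theorem}[Price of anarchy in express games]
\label{theorem:express}
Every express game has $PoA=2^{O(\sqrt{\log n\log\log n})}$.
\end{theorem}

\begin{proof}
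Let $g=\sqrt{\lg n\lg\lg n}$ and $P=176FQ=O(\log^{11}n)$. Let $y_0=c\,2^g\,\OPT\cdot\lg n$. Lemma~\ref{lemma:decay} gives $\nu(P^ky_0)\le2^{-gk}n$ for all integers $k\ge0$. For $k=\lfloor(\lg n)/g\rfloor+1$ this is less than $1$. Hence
$$A\le P^ky_0=2^{O(g)}\cdot\OPT .$$
In the equilibrium, all path lengths and expected congestions are at most $A$. Let $S$ be the power of two in $[A,2A)$. If $S>n^2$, then $SC(\pi)\le2A$ by (\ref{eqn:trivial}). Otherwise Lemma~\ref{lemma:express-delivery}(b) and (\ref{eqn:trivial}) give $SC(\pi)\le8FA+1$.
\end{proof}

\section{Conclusions}
\label{section:conclusions}

The order of service in the queues is enough to remove the polynomial loss caused by selfish path selection. The price of anarchy becomes polylogarithmic when the protocol has a suitable hop bound or may send probes, and $n^{o(1)}$ when it has neither.

The main open problem is whether a greedy local protocol that knows only $n$ can have polylogarithmic price of anarchy. Doubling $h$ over time does not seem to work. A deviating player could then influence the later samples, unless these have priority from the start, and in that case they can block the earlier tickets. There is also a wide gap between our exponents and the lower bound $\Omega(\log n/\log\log n)$. Our bounds cover all Nash equilibria, but we have not shown that pure equilibria exist or that any natural dynamics converge. Finally, it would be interesting to treat packets that arrive over time.

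\begin{thebibliography}{99}
\small

\bibitem{AFHLZ00} M.~Andrews, A.~Fern\'andez, M.~Harchol-Balter, T.~Leighton, and L.~Zhang. General dynamic routing with per-packet delay guarantees of $O(\text{distance}+1/\text{session rate})$. {\em SIAM J. Comput.}, 30, 2000.

\bibitem{AAFPW97} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. {\em J. ACM}, 44, 1997.

\bibitem{AAP93} B.~Awerbuch, Y.~Azar, and S.~Plotkin. Throughput-competitive on-line routing. In {\em FOCS}, 1993.

\bibitem{ACFKR03} Y.~Azar, E.~Cohen, A.~Fiat, H.~Kaplan, and H.~R\"acke. Optimal oblivious routing in polynomial time. In {\em STOC}, 2003.

\bibitem{AJM08} Y.~Azar, K.~Jain, and V.~Mirrokni. (Almost) optimal coordination mechanisms for unrelated machine scheduling. In {\em SODA}, 2008.

\bibitem{BS99} P.~Berenbrink and C.~Scheideler. Locally efficient on-line strategies for routing packets along fixed paths. In {\em SODA}, 1999.

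\bibitem{BKM14} S.~Bhattacharya, J.~Kulkarni, and V.~Mirrokni. Coordination mechanisms for selfish routing over time on a tree. In {\em ICALP}, 2014.

\bibitem{BFS12} G.~Blelloch, J.~Fineman, and J.~Shun. Greedy sequential maximal independent set and matching are parallel on average. In {\em SPAA}, 2012.

\bibitem{BK08} C.~Busch and R.~Kannan. Bicriteria optimization in routing games. arXiv:0801.4851, 2008.

\bibitem{BKV12} C.~Busch, R.~Kannan, and A.~V. Vasilakos. Approximating congestion + dilation in networks via ``quality of routing'' games. {\em IEEE Trans. Computers}, 61, 2012.

\bibitem{BM09} C.~Busch and M.~Magdon-Ismail. Atomic routing games on maximum congestion. {\em Theoret. Comput. Sci.}, 410, 2009.

\bibitem{Car09} I.~Caragiannis. Efficient coordination mechanisms for unrelated machine scheduling. In {\em SODA}, 2009.

\bibitem{CKN04} G.~Christodoulou, E.~Koutsoupias, and A.~Nanavati. Coordination mechanisms. In {\em ICALP}, 2004.

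\bibitem{DH09} N.~Devanur and T.~Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. In {\em EC}, 2009.

\bibitem{GLMM04} M.~Gairing, T.~L\"ucking, M.~Mavronicolas, and B.~Monien. Computing Nash equilibria for scheduling on restricted parallel links. In {\em STOC}, 2004.

\bibitem{GHZ21} M.~Ghaffari, B.~Haeupler, and G.~Zuzic. Hop-constrained oblivious routing. In {\em STOC}, 2021.

\bibitem{GHW01} A.~Goldberg, J.~Hartline, and A.~Wright. Competitive auctions and digital goods. In {\em SODA}, 2001.

\bibitem{HPSTV18} T.~Harks, B.~Peis, D.~Schmand, B.~Tauer, and L.~Vargas Koch. Competitive packet routing with priority lists. {\em ACM Trans. Econ. Comput.}, 6, 2018.

\bibitem{HMRT11} M.~Hoefer, V.~Mirrokni, H.~R\"oglin, and S.-H. Teng. Competitive routing over time. {\em Theoret. Comput. Sci.}, 412, 2011.

\bibitem{Ism17} A.~Ismaili. Routing games over time with FIFO policy. arXiv:1709.09484, 2017.

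\bibitem{KB10} R.~Kannan and C.~Busch. Bottleneck routing games with low price of anarchy. arXiv:1003.4307, 2010.

\bibitem{KMT07} P.~Key, L.~Massouli\'e, and D.~Towsley. Path selection and multipath congestion control. In {\em INFOCOM}, 2007.

\bibitem{KP99} E.~Koutsoupias and C.~Papadimitriou. Worst-case equilibria. In {\em STACS}, 1999.

\bibitem{KM15} J.~Kulkarni and V.~Mirrokni. Robust price of anarchy bounds via LP and Fenchel duality. In {\em SODA}, 2015.

\bibitem{LMR94} F.~T. Leighton, B.~M. Maggs, and S.~B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. {\em Combinatorica}, 14, 1994.

\bibitem{MW00} J.~Mo and J.~Walrand. Fair end-to-end window-based congestion control. {\em IEEE/ACM Trans. Networking}, 8, 2000.

\bibitem{SSS25} D.~Schmand, T.~Sch\"urenberg, and M.~Strehler. On the price of anarchy in packet routing games with FIFO. arXiv:2502.04811, 2025.

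\bibitem{WHK14} T.~Werth, M.~Holzhauser, and S.~Krumke. Atomic routing in a deterministic queuing model. {\em Oper. Res. Perspectives}, 1, 2014.

\end{thebibliography}

\appendix
\section{Additional Proofs of Section~\ref{section:definitions}}

\begin{proof}[Proof of Lemma~\ref{lemma:chernoff}]
Let $\mu_j$ be the conditional expectation of $X_j$ given the past, and let $|\lambda|\le1$. By convexity, the conditional expectation of $\exp(\lambda X_j)$ is at most
$$1+(\exp(\lambda)-1)\mu_j\le\exp\big((\lambda+\lambda^2)\mu_j\big).$$
Hence $\E[\exp(\lambda X-(\lambda+\lambda^2)\mu)]\le1$. Let $\eta=d/(2\max(y,d))$, so that $\eta\le1/2$. Take $\lambda=\eta$ for the first event and $\lambda=-\eta$ for the second. On the event in question, the exponent is at least
$$\eta d-\eta^2y\ge\frac{d^2}{4\max(y,d)} .$$
Markov's inequality gives the bound.
\end{proof}

\end{document}
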